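# A Square-Root Law for the Value of Data

Claude

*Autonomous unpublished manuscript*

### Sharp Limits on Increasing Returns to Covariates in Gaussian Linear Prediction

**Abstract**

This paper determines how strong increasing returns to data can be in the Gaussian linear model of Colla Rizzi (2025). A firm collects independent covariates in decreasing order of signal, uses them in both training and prediction, and fits a ridge regression. The benchmark for a covariate's value turns out to be the amount by which it lowers the *standard deviation* of the unexplained part of the target. For the standard large-sample formula for prediction error, I prove that: (i) value per unit of standard deviation removed never rises by more than a factor $3\sqrt3/4$; (ii) returns diminish at every sample size wherever that standard deviation is convex in the number of covariates, which covers all power-law and exponential signal profiles; and (iii) a single inequality decides whether a covariate complements observations at every sample size. All three results are sharp.

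The bounds extend to the exact value of a single covariate, up to a factor tending to one, under a regularity condition that holds when the unexplained variance is bounded away from zero. Under the same condition, treating omitted covariates as Gaussian noise raises prediction error asymptotically by at most an explicit factor, numerically 1.274, and this factor is also sharp.

**JEL Classification:** C11, D83, L12.

**Keywords:** Value of data, Increasing returns, Economies of scope, Ridge regression.

## 1 Introduction

Whether data entrench large firms depends in part on whether a new customer attribute is worth more to a firm that already holds many. Colla Rizzi (2025) identifies a statistical reason why it may be. Every covariate removes noise from the estimation of the other coefficients, and the benefits of noise reduction accelerate. He calls this the House Party Effect. It competes with a selection effect, since the firm collects its best covariates first.

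That paper shows that the first force wins when all covariates are equally informative. For general signals its Proposition 11 gives an implicit threshold. Moreover, its formula for the value of $t$ covariates and $n$ observations has an error of order $\sqrt{t/n}$, which can exceed the marginal values being compared. This leaves open how far the case for increasing returns can be pushed.

I answer this question for a firm that collects covariates in decreasing order of signal and uses each in both training and prediction. Let $\sigma_t^2$ be the variance left unexplained by the first $t$ covariates, and let $d_t=\sigma_{t-1}-\sigma_t$. I first work with a large-sample formula that allows $t$ to be comparable to $n$. It yields three findings.

First, *increasing returns obey a square-root law.* The ratio of a covariate's marginal value to $d_t$ never exceeds $3\sqrt3/4\approx1.30$ times the same ratio for an earlier covariate. Locally, the value of a unit of signal rises with an elasticity of at most $16/27$ as unexplained variance falls. One family of markets, with two tiers of covariates, shows that both numbers are best possible.

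Second, *returns can increase only where $d_t$ increases.* Conversely, whenever $d_t$ increases, placing a suitable block of stronger covariates in front produces increasing returns. It follows that power-law and exponential profiles have diminishing returns at every sample size. So does every convex profile with enough irreducible noise.

Third, *observations need never become substitutes for a covariate.* Covariate $t$, with signal $s_t$, complements observations at every sample size if and only if $(t-1)s_t\le\sigma_t^2$. For power laws without irreducible noise, the critical exponent is two.

I then show that the formula gives the exact marginal value of a single covariate, however weak, up to a vanishing *relative* error. This requires a regularity condition (Definition 1), which holds in large samples whenever $\sigma_t^2$ is bounded away from zero.

Finally, Colla Rizzi (2025) treats the omitted covariates as Gaussian noise and argues that nothing is lost by doing so. In regular markets, I find the worst-case asymptotic loss. The resulting error can be about 27% above the true Bayes error, and no more.

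**Related Literature.** Nonconcavities in the value of information go back to Radner and Stiglitz (1984). Bajari et al. (2019) and Carballa-Smichowski et al. (2025) estimate returns to data, and the latter find an S-shape in the number of covariates. Schaefer (2025) links returns to the distribution of covariates in a frequentist setting. Dasaratha, Ortner, and Zhu (2026) study competition between sellers of models. The model and the questions here come from Colla Rizzi (2025).

The large-sample formula, equation (2) below, is known. Versions appear in Tse and Hanly (1999), Sollich (1999), and Dobriban and Wager (2018), and Hastie et al. (2022) allow for omitted covariates. It is classical that, with equal signals and $n=t$, the error scales as the square root of a small noise variance. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) give relative error bounds for the *level* of the risk. I need such a bound for the difference of two nearly equal risks, and obtain it with the leave-one-out method of Silverstein and Bai (1995).

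Nakkiran et al. (2021) and Simon et al. (2024) show in related models that more features help under optimal regularization. Breiman and Freedman (1983) and Xu and Hsu (2019) study how many covariates least squares should use. To my knowledge, sharp bounds on how marginal values can grow, valid across all signal profiles, have not been obtained before. Theorem 4 is similar in spirit to the comparison of linear and nonlinear minimax risks in Donoho, Liu, and MacGibbon (1990).

## 2 Model Setup

### 2.1 Data-Generating Process

An individual's target variable is
$$y=\sum_{j\ge1}\beta_jx_j+\varepsilon,\qquad \beta_j\sim\mathcal N(0,1),\quad x_j\sim\mathcal N(0,s_j),\quad \varepsilon\sim\mathcal N(0,\sigma_\infty^2).$$
All these variables are independent, and only the parameters $\beta_j$ are common to all individuals. The *signal profile* satisfies $s_1\ge s_2\ge\dots>0$ and $\sum_js_j+\sigma_\infty^2=1$. Colla Rizzi (2025) has $\sigma_\infty=0$, and none of my extremal examples needs irreducible noise. Define
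$$\sigma_t^2\equiv1-\sum_{j\le t}s_j,\qquad d_t\equiv\sigma_{t-1}-\sigma_t .$$

A *market* is a profile together with a sample size $n$. Multiplying all variances by a constant multiplies all prediction errors by that constant, so I describe examples in convenient units.

### 2.2 The Value of a Covariate

The firm observes the first $t$ covariates for $n$ training individuals and for the target individual. With training data $(X,\mathbf y)$, it predicts $x'(X'X+\sigma_t^2I)^{-1}X'\mathbf y$. This is the Bayes predictor under the Gaussian approximation in Assumption 1 of Colla Rizzi (2025). Since it is linear in $\mathbf y$, its mean squared error is the same with or without that approximation:
$$R_t=\sigma_t^2+\sum_{j\le t}s_j\,\mathbb E\big[(I+X'X/\sigma_t^2)^{-1}\big]_{jj}.\tag{1}$$
The value of the dataset is $1-R_t$. The ***exact marginal value*** of covariate $t$ is $M_t\equiv R_{t-1}-R_t$.

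### 2.3 The Large-Sample Formula

Let $w_j(\lambda)\equiv s_j/(s_j+\lambda)$, and let $\lambda_t$ be the unique positive solution of
$$n=\frac{\sigma_t^2}{\lambda}+\sum_{j\le t}w_j(\lambda).\tag{2}$$
The large-sample error and the ***large-sample marginal value*** are
$$e_t\equiv n\lambda_t=1-\sum_{j\le t}s_jw_j(\lambda_t),\qquad m_t\equiv e_{t-1}-e_t .$$
This is the formula in Proposition 2 of Colla Rizzi (2025), with the penalty $\sigma_t^2/n$ replaced by $e_t/n$. The replacement counts estimation error as part of the noise.

With all weights evaluated at $\lambda_t$, put
$$\nu_t\equiv\frac{\sigma_t^2}{\lambda_t},\qquad D_t\equiv\nu_t+\sum_{j\le t}w_j(1-w_j)=n-\sum_{j\le t}w_j^2,\qquad \eta_t\equiv\frac{\nu_t}{D_t}.$$
Here $\nu_t$ counts residual degrees of freedom, and $\eta_t\in(0,1]$ is the elasticity of the error with respect to the noise variance.

**Definition 1.** Let $\delta\in(0,1)$. A market is ***$\delta$-regular at $t$*** if $\sigma_t^2\ge n^{-1/\delta}$, $\nu_t\ge n^\delta$ and $\eta_t\ge\delta$. A sequence of markets is ***regular*** at given indices if $n\to\infty$ and these conditions eventually hold with a fixed $\delta$. The profile and the indices may vary along the sequence.

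We have $\eta_t\ge\nu_t/n=\sigma_t^2/e_t\ge\sigma_t^2$. Regularity therefore holds whenever $\sigma_t^2$ is bounded away from zero, with no restriction on $t/n$. It also holds for a fixed power law without irreducible noise when $t=O(n)$. In that case, taking $t'=\min\{t,\lfloor n/2\rfloor\}$ gives $e_t\le e_{t'}\le2\sigma_{t'}^2=O(\sigma_t^2)$.

**Proposition 1** (Accuracy at the Margin). *Along every sequence of markets that is regular at $t\geq 1$,*
$$R_t/e_t\to1\qquad\text{and}\qquad M_t/m_t\to1 .$$

Because the sequence is arbitrary, the convergence is uniform over $\delta$-regular markets. Below, inequalities for $m_t$ hold in every market. For $M_t$ I claim them only up to a factor $1+o(1)$. All proofs are in Appendix A.

## 3 Returns to Covariates

### 3.1 How Fast Returns Can Increase

**Theorem 1** (Square-Root Law).

1. *In every market and for all $1\le t<u$,*
$$\frac{m_u}{m_t}\le\frac{3\sqrt3}{4}\cdot\frac{d_u}{d_t}\qquad\text{and}\qquad\frac{m_u}{m_t}\le\frac{s_u}{s_t}\left(\frac{\sigma_{t-1}^2}{\sigma_u^2}\right)^{16/27}.\tag{3}$$
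2. *Along sequences that are regular at $t$ and $u$, both bounds hold for $M_u/M_t$ up to a factor $1+o(1)$.*
3. *Parts 1 and 2 both fail if either $3\sqrt3/4$ or $16/27$ is replaced by a smaller number.*

Since $d_t=s_t/(\sigma_{t-1}+\sigma_t)$, each bound is a product of two terms. The ratio $s_u/s_t$ is the selection effect. The other term caps the House Party Effect, whatever the sample size. The second bound is the better one for small changes in unexplained variance, and the first for large changes.

The extremal markets have $2HN$ covariates of signal $H$, followed by $N$ covariates of signal one, and $n=(2H+1)N$ observations, with $H$ and $N$ large. The firm has just enough observations to identify every coefficient. Its error is dominated by the imprecise estimates for the strong covariates, so it gains greatly from clearing away the weak ones.

For comparison, take $N$ equal signals and $n=\alpha N$. The closed form used in Section 6 of Colla Rizzi (2025) values a share $k$ of the covariates at $\alpha k/(\alpha+1-k)$. At $k=0$, its marginal value rises with elasticity $2/(1+\alpha)$ as $1-k$ falls. For $\alpha<19/8$ this exceeds the limit $16/27$ that applies to every profile.

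### 3.2 When Returns Can Increase

**Theorem 2** (Criterion for Diminishing Returns).

1. *In every market, $d_{t+1}\le d_t$ implies $m_{t+1}<m_t$.*
2. *Fix any profile and any $t\ge 1$. Place $N$ covariates of signal one in front of the profile, rescale the total variance to one, and let $n=N$. As $N\to\infty$, both $m_{N+t+1}/m_{N+t}$ and $M_{N+t+1}/M_{N+t}$ converge to the ratio $d_{t+1}/d_t$ of the original profile.*

Thus two consecutive covariates have diminishing large-sample returns, for every sample size and every list of stronger covariates before them, if and only if $d_{t+1}\le d_t$.

**Corollary 1** (No S-Shape). *Suppose that either*

1. *the sequence $(s_j)$ is log-convex, or*
2. *it is convex and $\sigma_\infty^2\ge(s_1-s_2)/8$.*

*Then $m_1>m_2>\cdots$ at every sample size. Along sequences of such markets that are regular at $t$ and $u>t$, $M_u\le(1+o(1))M_t$.*

The first case includes power laws, exponentials and their mixtures. The noise condition in the second holds whenever $\sigma_\infty^2\ge1/9$. The corollary is consistent with economies of scope. It says that for these profiles they never outweigh the selection effect.

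## 4 Covariates and Observations

Proposition 5 of Colla Rizzi (2025) finds that a covariate used only in training eventually substitutes for observations. The next result says exactly when substitution survives if the covariate is also used in prediction. I write $m_t(n)$ and treat $n>0$ as continuous in (2).

**Theorem 3** (Criterion for Complementarity). *Fix a profile and $t\geq 1$.*

1. *If $(t-1)s_t\le\sigma_t^2$, then $m_t(n)$ is strictly increasing on $(0,\infty)$, with limit $s_t$.*
2. *Otherwise there is an $n^*$ such that $m_t(n)$ increases to $s_t$ on $(0,n^*]$, exceeds $s_t$ for all $n>n^*$, and converges to $s_t$. In particular it decreases on some interval.*

*The exact marginal value satisfies $n(M_t(n)-s_t)\to(t-1)s_t-\sigma_t^2$, so in the second case it also overshoots its limit.*

The new covariate removes noise $s_t$ from each of $t-1$ existing estimates, while its own coefficient must be estimated against noise $\sigma_t^2$. The same comparison appears in Remark 1 of Colla Rizzi (2025), on cumulative regularization, and in the least-squares risk of Breiman and Freedman (1983). Theorem 3 shows that it also decides whether complementarity holds at all sample sizes, including $n<t$.

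**Corollary 2** (Power Laws). *Let $s_j\propto j^{-a}$ with $a>1$. If $a\le2$, every $m_t(n)$ is strictly increasing in $n$. If $a>2$ and $\sigma_\infty=0$, this fails for every $t>(a-1)/(a-2)$.*

## 5 The Cost of the Gaussian Approximation

Given the parameters, the omitted part of $y$ is Gaussian with variance $\sigma_\infty^2+\sum_{j>t}s_j\beta_j^2$. The Gaussian approximation replaces this variance by its mean, whereas a Bayesian firm learns about it from the data. Let $R_t^*$ be the error of the true posterior mean. For a standard normal $G$, define
$$C^*\equiv\sup_{z\ge0}\frac{\sqrt{z^2+1}-z}{\mathbb E\sqrt{z^2+G^2}-z}.$$
Taking $z=0$ shows that $C^*\ge\sqrt{\pi/2}>1.25$. Numerical evaluation, which no proof uses, gives $C^*\approx1.274$.

**Theorem 4** (Worst-Case Loss). *Along every sequence that is regular at $t\geq 1$, $\limsup R_t/R_t^*\le C^*$. No smaller constant has this property.*

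In the extremal markets, $t+1$ equally informative covariates carry almost all the variance. The firm misses one of them and has slightly more than $t$ observations.

**Remark 1.** In every market, $R_t^*\ge R_t\big(1-\sqrt{s_{t+1}/(2\sigma_t^2)}\big)$. The approximation is therefore accurate when no single omitted covariate accounts for much of the unexplained variance.

## 6 Managerial Implications

The following statements use the large-sample formula.

**Breadth of collection.** Under Corollary 1, the value of a dataset is concave in $t$ at any given $n$. With convex collection costs, a firm can stop at the first covariate that fails to pay for itself. No larger purchase will reverse the loss.

**Assessing claims of increasing returns.** Theorem 1 can be applied without knowing the sample size. For a later covariate to be worth twice an earlier one, unexplained variance must fall by a factor of at least $2^{27/16}>3.2$. If all available covariates together explain at most 30% of the variance, none is worth more than 1.24 times an earlier one.

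## 7 Conclusion

In this model the House Party Effect has a sharp limit, which is set by the residual standard deviation. For the familiar smoothly decaying profiles, the effect is too weak to generate increasing returns when covariates are collected in order of signal.

The results rely on independent Gaussian covariates and a Gaussian prior. They also leave open the best constants for exact marginal values in small samples.

## A Proofs

### A.1 Two Lemmas

**Lemma 1** (Marginal Value). *Let $w_j=w_j(\lambda_t)$, $w_j^-=w_j(\lambda_{t-1})$ and $\Gamma=\sum_{j<t}w_jw_j^-$. Then*
$$m_t=\frac{ns_tw_t}{n-\Gamma},\qquad n-\Gamma=\nu_t+w_t+\sum_{j<t}w_j(1-w_j^-).$$
*In particular $m_t>0$. If $\lambda_{t-1}/\lambda_t\to1$ and $\nu_t\to\infty$, then $m_t\sim ns_tw_t/D_t$.*

*Proof.* We have
$$m_t=s_tw_t+\sum_{j<t}s_j(w_j-w_j^-)=s_tw_t+(\lambda_{t-1}-\lambda_t)\Gamma=s_tw_t+m_t\Gamma/n.$$
The expression for $n-\Gamma$ follows from (2). Comparing it with $D_t$ term by term gives the last claim. □

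**Lemma 2** (Cubic Inequality). *Let $k,c\ge0$ and $f(r)=r[1-(1-r)(k+c+kcr)]$. If $0<r\le1$ and $f(r)>0$, then*
$$f'(r)^2\ge\tfrac{16}{27}f'(1)^2f(r).$$

*Proof.* Put $a=k+c$, $b=kc\le a^2/4$ and $L=f'(1)=1+a+b$. Then $f=br^3+(a-b)r^2+(1-a)r$, and $f(r)\le1$.

**Case $a\le1$.** All coefficients of $f$ are nonnegative, and
$$f'^2-(1-a)^2-4(a-b)f=br^2\,[\,9br^2+8(a-b)r+6(1-a)\,]\ge0 .$$
Hence $f'^2/f\ge(1-a)^2+4(a-b)\ge1+2a$. Also
$$\tfrac{16}{27}L^2\le\tfrac{16}{27}(1+a/2)^4\le1+2a.$$
The last inequality holds at $a=0$ and $a=1$, and in between by convexity.

**Case $a>1$.** Let $h=f/r$ and $z=1-r$. Then $h\le r$, so $f\le r^2$. Since $rh'-h=br^2+a-1$,
$$\frac{f'^2}{f}=4h'+\frac{(rh'-h)^2}{f}\ge4(a-b+2br)+\Big(br+\frac{a-1}r\Big)^2\ge L^2-\Omega,$$
where $\Omega=8bz+b^2z(1+r)$. The last step uses $(a-1)^2/r^2\ge(a-1)^2$. It remains to show that $\Omega\le\frac{11}{27}L^2$.

The condition $h>0$ reads $az+bzr<1$. It gives $z\le1/a$ and
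$$\Omega\le b\,[\,(8+b)z+1-az\,]\le\max\{b,\ b(8+b)/a\}.$$
As $L=(1+k)(1+c)\ge4\sqrt b$, we have $b\le L^2/16$. For the second term in the maximum there are two subcases.

- If $b\le1/4$, use $a\ge1$, $L\ge2+b$ and
$$11(2+b)^2-27b(8+b)=4(1-4b)(11+b)\ge0.$$
- If $b=q^2$ with $q\ge1/2$, use $a\ge2q$, $L\ge(1+q)^2$ and
$$22(1+q)^4-27q(8+q^2)=(2q-1)(11q^3+36q^2+84q-22)\ge0 .$$

In both, $b(8+b)/a\le\frac{11}{27}L^2$. □

### A.2 Proof of Proposition 1

Fix a finite list of signals, each at most one. Let $R(\tau)$, $e(\tau)$, $\lambda$, $\nu$, $D$ and $\eta$ be the quantities of Section 2 with a noise variance $\tau$ in place of $\sigma_t^2$.

Diagonalizing $X'X$ in (1) gives
$$R(\tau)=\tau+\int\frac{\tau}{\tau+\ell}\,d\varpi(\ell)$$
for a finite positive measure $\varpi$ on $[0,\infty)$. So $R$ is positive, increasing and concave, and
$$0\le-R''(\tau')\le2R'(\tau)/\tau\qquad\text{for }\tau'\ge\tau.\tag{4}$$

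Differentiating (2) gives $e'(\tau)=n/D=\eta e/\tau$. Since $0<\eta\le1$, multiplying or dividing $\tau$ by $\phi\ge1$ changes each of $\lambda$, $\nu$, $w_j(1-w_j)$ and $D$ by a factor between $1/\phi$ and $\phi$.

Steps 1–3 concern any sequence with $n\to\infty$, $\tau\ge n^{-C}$ and $\nu\ge n^c$, for fixed $c,C>0$. I write $\|\cdot\|_k$ for the $L^k$ norm, with $k\geq 2$ an integer.

**Step 1 (Degrees of freedom).** Write column $j$ of $X$ as $\sqrt{s_j}\,g_j$. Let $W=\tau(XX'+\tau I)^{-1}$, and let $W_j$ be the same matrix with column $j$ deleted from $X$. Put
$$Z=\operatorname{tr}W,\qquad Z_j=\operatorname{tr}W_j,\qquad Y_j=g_j'W_jg_j.$$
The Sherman–Morrison formula gives $Z\le Z_j\le Z+1$ and the first identity below. The second is (2).
$$n-Z=\sum_j\frac{s_jY_j}{\tau+s_jY_j},\qquad n-\nu=\sum_j\frac{s_j\nu}{\tau+s_j\nu}.$$

The function $y\mapsto s_jy/(\tau+s_jy)$ is concave in $y$ and convex in $1/y$. Its value at $Y_j$ minus its value at $\nu$ therefore lies between $w_j(1-w_j)(1-\nu/Y_j)$ and $w_j(1-w_j)(Y_j/\nu-1)$. Likewise $\nu(1-\nu/Z)\le Z-\nu=\nu(Z/\nu-1)$.

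Set $Y_0=Z$, $\pi_0=\nu/D$ and $\pi_j=w_j(1-w_j)/D$. These weights are deterministic and sum to one. Subtracting the two identities gives
$$\sum_{j\ge0}\pi_jY_j\ge\nu,\qquad\sum_{j\ge0}\frac{\pi_j}{Y_j}\ge\frac1\nu .$$
Consequently,
$$(\nu-Z)_+\le1+\sum_{j\ge1}\pi_j|Y_j-Z_j|\,\mathbf 1\{Z_j\le\nu+1\},$$
$$(Z/\nu-1)_+\le\sum_{j\ge1}\pi_j|Z_j/Y_j-1|\,\mathbf 1\{Z_j\ge\nu\}.$$

Condition on $W_j$, whose eigenvalues lie in $[0,1]$. The standard moment bound for Gaussian quadratic forms gives
$$\|Y_j-Z_j\|_k\le C_k(\operatorname{tr}W_j^2)^{1/2}\le C_k\sqrt{Z_j}.$$
Also $\mathbb E\exp(-vY_j)\le(1+2v)^{-Z_j/2}$ for $v\ge0$. Integrating against $v^{k-1}$ gives $\|1/Y_j\|_k\le(Z_j-2k)^{-1}$ when $Z_j>2k$.

By the Minkowski and Hölder inequalities, $\|Z/\nu-1\|_k=O(\nu^{-1/2})$ for each fixed $k$. Hence
$$\max_j\|Y_j/\nu-1\|_k=O(\nu^{-1/2}).\tag{5}$$
The same bound holds for $Y=g'Wg$, where $g$ is an independent standard normal vector.

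**Step 2 (Level).** Let $P=(I+X'X/\tau)^{-1}$. Then $P_{jj}=\tau/(\tau+s_jY_j)$, so
$$\frac{P_{jj}}{1-w_j}=\frac{\tau+s_j\nu}{\tau+s_jY_j}.$$
On $\{Y_j\ge\nu/2\}$ this ratio is within $2|Y_j/\nu-1|$ of one. On the complement it is at most $1+n/\tau$, and by (5) the complement has probability smaller than any power of $1/n$. The ratio thus tends to one in $L^2$, uniformly in $j$.

Let $\mathcal E=\tau+\sum_js_jP_{jj}$. Since $e=\tau+\sum_js_j(1-w_j)$, we obtain $\|\mathcal E/e-1\|_2\to0$. In particular $R/e\to1$, which proves the first claim.

**Step 3 (Slope).** Suppose also that $\eta$ is bounded away from zero. For fixed $h\in(0,1/2)$, concavity places $R'(\tau)$ between the slopes of $R$ over $[\tau,(1+h)\tau]$ and $[(1-h)\tau,\tau]$. By Step 2, each slope equals $(1+O(h))e'(\tau)+o(e/\tau)$. Since $e/\tau=e'/\eta$ and $h$ is arbitrary, $R'(\tau)\sim e'(\tau)=n/D$.

**Step 4 (Marginal value).** Let $s=s_t$ and $\tau=\sigma_t^2$. Passing to subsequences, it suffices to treat two cases.

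*Suppose $s/\tau$ is bounded away from zero.* Then $w_t\to1$. If $m_t/e_t\to0$ along a subsequence, Lemma 1 would give $m_t/e_t\sim w_t\eta_ts/\tau$, a contradiction. So $m_t$ is at least a fixed fraction of $e_{t-1}=e_t+m_t$. Step 2 applies at both $t$ and $t-1$, because $\nu_{t-1}\ge\nu_t$. Hence $M_t/m_t\to1$.

*Suppose $s/\tau\to0$.* Let $R$, $\lambda$, $\nu$, $D$ and $W$ refer to the first $t-1$ covariates with noise variance $\tau$, and let $w=s/(s+\lambda)$. We have
$$\lambda\le\lambda_t\le\lambda_{t-1}\le(1+s/\tau)\lambda.$$
So $\nu\sim\nu_t$ and $D\sim D_t$, and Steps 1–3 apply. By Lemma 1 and Step 3, $m_t\sim swR'(\tau)$.

Index the target individual by $0$, and extend each $g_j$ to a vector $\tilde g_j\in\mathbb R^{n+1}$. Let $A=\tau I+\sum_{j<t}s_j\tilde g_j\tilde g_j'$, and let $\alpha$ attain
$$\rho=\min\{\alpha'A\alpha:\alpha_0=1\}.$$
Then $\rho=\tau+x'Px$ is the predictive variance, so $\mathbb E\rho=R(\tau)$. The envelope theorem gives $\mathbb E|\alpha|^2=R'(\tau)$.

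Adding $s\tilde g_t\tilde g_t'$ to $A$ raises the minimum by $s\zeta^2\tau/(\tau+sY)$, where $\zeta=\tilde g_t'\alpha$ and $Y=g_t'Wg_t$. Since $\mathbb E\zeta^2=R'(\tau)$ and $R_{t-1}=R(\tau+s)$,
$$M_t=s\,\mathbb E\Big[\zeta^2\frac{sY}{\tau+sY}\Big]-\big[R(\tau)+sR'(\tau)-R(\tau+s)\big].$$

By (4), the second bracket lies in $[0,s^2R'(\tau)/\tau]$. Relative to $swR'(\tau)$, this is at most $s/\tau+1/\nu\to0$.

In the first term, $sY/(\tau+sY)$ lies between $w$ and $wY/\nu$. So that term differs from $swR'(\tau)$ by at most $sw\|\zeta^2\|_2\|Y/\nu-1\|_2$. We have $\tau|\alpha|^2\le\rho$ and $\mathbb E[\rho^2\mid X]\le3\mathcal E^2$, so
$$\|\zeta^2\|_2=\sqrt3\,\big\||\alpha|^2\big\|_2\le3\|\mathcal E\|_2/\tau=O(R'(\tau)).$$
By (5), $M_t\sim swR'(\tau)\sim m_t$. □

### A.3 Proof of Theorem 1

I use the continuum formulation of Colla Rizzi (2025). Let $s(x)=s_{\lceil x\rceil}$ and $\tau(x)=1-\int_0^xs$, and let $\lambda(x)$ solve
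$$n=\frac{\tau(x)}\lambda+\int_0^x\frac{s(y)}{s(y)+\lambda}\,dy.\tag{6}$$
At integers this is (2). Define $\nu$, $D$ and $\eta$ with integrals in place of sums, and let $w=s(x)/(s(x)+\lambda(x))$.

At noninteger $x$, differentiation gives $\lambda'=-sw/D$. With $\mu(x)\equiv nw/D$,
$$m_t=s_t\int_{t-1}^t\mu(x)\,dx,\qquad d_t=s_t\int_{t-1}^t\frac{dx}{2\sqrt{\tau(x)}}.\tag{7}$$

**First bound.** By (7), $m_t/d_t$ is a weighted average of $2\mu\sqrt\tau$ over $(t-1,t)$. It therefore suffices to show that
$$\mu_1\sqrt{\tau_1}\le\tfrac{3\sqrt3}4\,\mu_0\sqrt{\tau_0}$$
for nonintegers $x_0<x_1$. In this part of the proof, subscripts $0$ and $1$ refer to these two points.

Define $B$ and $\bar s\in[s(x_1),s(x_0)]$ by
$$B=\int_0^{x_0}\frac{s}{(s+\lambda_0)(s+\lambda_1)},\qquad\int_{x_0}^{x_1}\frac s{s+\lambda_1}=\frac{\tau_0-\tau_1}{\bar s+\lambda_1}.$$
Put $r=\lambda_1/\lambda_0<1$, $\theta=\tau_1/\tau_0$, $k=\lambda_0/\bar s$ and $c=B\lambda_0^2/\tau_0$. Subtracting (6) at the two points and dividing by $\nu_0$ gives
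$$1=\frac\theta r+(1-r)c+\frac{(1-\theta)k}{1+kr}.\tag{8}$$
Solving for $\theta$ gives $\theta=f(r)$, with $f$ as in Lemma 2. With $k$ and $c$ held fixed, (8) with $\theta=f(r)$ is an identity in $r$. Differentiating it gives
$$f'(r)=(1+kr)\Big[\frac\theta r+rc+\frac{(1-\theta)rk^2}{(1+kr)^2}\Big]>0.\tag{9}$$

Recall that $D=\tau/\lambda+\lambda\int_0^xs/(s+\lambda)^2$. At $x_0$ we have $D_0\le\nu_0+\lambda_0B=\nu_0(1+c)$ and $1/w_0\le1+k$. Thus $n/\mu_0\le\nu_0f'(1)$.

At $x_1$, the Cauchy–Schwarz inequality on $(x_0,x_1)$ gives
$$D_1\ge\frac{\tau_1}{\lambda_1}+\lambda_1B+\frac{\lambda_1(\tau_0-\tau_1)}{(\bar s+\lambda_1)^2}.$$
The right side is $\nu_0$ times the bracket in (9). Also $1/w_1\ge1+kr$. Thus $n/\mu_1\ge\nu_0f'(r)$. By Lemma 2,
$$\frac{\mu_1}{\mu_0}\le\frac{f'(1)}{f'(r)}\le\sqrt{\frac{27}{16\,\theta}},$$
as required.

**Second bound.** Between integers, $s(x)$ is constant. Let $\ell=-\lambda'/\lambda=(s/\tau)w\eta$. Then $(\log w)'=(1-w)\ell$ and $w^2/D=(1-w)\ell$.

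Write $D=n-\int_0^x\omega^2$, where $\omega(y)=s(y)/(s(y)+\lambda(x))$. Then
$$-D'=w^2+2\ell\int_0^x\omega^2(1-\omega)\le w^2+2\ell(D-\nu).$$
By the inequality of arithmetic and geometric means,
$$(\log\mu)'\le\frac s\tau\cdot2w\eta(2-w-\eta)\le\frac{16}{27}\cdot\frac s\tau.$$
At integers, $\mu$ can only jump down. So $\mu\tau^{16/27}$ is nonincreasing, and (7) gives the bound.

This proves part 1. Part 2 follows from Proposition 1.

**Sharpness.** For integers $H$ and $N$, take $2HN$ covariates of signal $H$, then $N$ of signal one, and $n=(2H+1)N$. To obtain an infinite profile, split the last covariate into weaker ones. This affects nothing below.

When a share $\theta$ of the second tier is unobserved, (6) reduces to
$$\theta=\Theta_H(\lambda)\equiv\lambda^2\Big[1+\frac{2H(1+\lambda)}{H+\lambda}\Big],$$
and $\mu$ is proportional to $1/\Theta_H'(\lambda)$.

Fix $H$ and $\theta\in(0,1)$. Let $t=2HN+1$ and $u=2HN+\lfloor(1-\theta)N\rfloor$, and send $N\to\infty$. After normalization $\sigma_u^2$ is bounded away from zero, so the sequence is regular at $t$ and $u$. We have $d_u/d_t\to\theta^{-1/2}$ and $\sigma_u^2/\sigma_{t-1}^2\to\theta$. Both $m_u/m_t$ and $M_u/M_t$ converge to
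$$\frac{\Theta_H'(\Theta_H^{-1}(1))}{\Theta_H'(\Theta_H^{-1}(\theta))}.$$

As $H\to\infty$, $\Theta_H$ converges to $\lambda^2(3+2\lambda)$, locally uniformly together with its derivative. The limit equals one at $\lambda=1/2$. The displayed ratio therefore tends to
$$J=\frac3{4\lambda(1+\lambda)},\qquad\text{where }\lambda^2(3+2\lambda)=\theta .$$
As $\lambda\downarrow0$,
$$J\sqrt\theta=\frac{3\sqrt{3+2\lambda}}{4(1+\lambda)}\to\frac{3\sqrt3}4.$$
As $\lambda\uparrow1/2$, l'Hôpital's rule gives
$$\frac{\log J}{\log(1/\theta)}\to\frac{8/3}{9/2}=\frac{16}{27}.$$
This proves part 3. □

### A.4 Proof of Theorem 2

**Part 1.** Choose units so that $\lambda_t=1$. We must show that $\lambda_{t-1}+\lambda_{t+1}>2$.

Write $a=s_t$, $b=s_{t+1}$, $p=1/(1+a)$ and $q=1/(1+b)$. Abbreviate $(\sigma_{t-1},\sigma_t,\sigma_{t+1})$ as $(\sigma_-,\sigma,\sigma_+)$, and put
$$\rho_-=\sqrt{\sigma^2+ap^2},\qquad\rho_+=\sqrt{\sigma^2-bq^2}.$$

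In equation (2) for $t-1$ and for $t+1$, bound each convex function $w_j(\lambda)$ below by its tangent at $1$. Bound the noise terms by
$$\sigma_\pm^2/\lambda\ge2\sigma_\pm\rho_\pm-\rho_\pm^2\lambda.$$
By the choice of $\rho_\pm$, both resulting affine functions have slope $-D_t$. Adding the two inequalities and subtracting twice equation (2) for $t$ gives
$$D_t(\lambda_{t-1}+\lambda_{t+1}-2)\ge\Phi\equiv a(1-p)-b(1-q)-(\sigma_--\rho_-)^2-(\rho_+-\sigma_+)^2 .$$

The quantity $\Phi$ depends only on $(a,b,\sigma)$. With $r=\rho_-/\sigma_-\in[p,1]$, differentiation gives
$$r\,\frac{\partial\Phi}{\partial a}=r^2-p^2+2p^3(1-r)\ge0 .$$
To show that $\Phi>0$, we may therefore lower $a$ until $\sigma_--\sigma=\sigma-\sigma_+=d$. Then $a-b=2d^2$, and
$$a(1-p)-b(1-q)=(a-b)(1-pq)=2d^2(1-pq).$$

Since $\rho_-^2=p^2\sigma_-^2+(1-p^2)\sigma^2$, we have $\sigma+p^2d\le\rho_-\le\sigma_-$. Hence
$$(\sigma_--\rho_-)^2\le(1-p^2)^2d^2<(1-p^2)d^2.$$
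Since $\rho_+^2=\sigma_+^2+(1-q^2)(2\sigma_+d+d^2)\le(\sigma_++d\sqrt{1-q^2})^2$, we also have
$$(\rho_+-\sigma_+)^2\le(1-q^2)d^2.$$
Together these give $\Phi>d^2(p-q)^2\ge0$.

**Part 2.** Work in the original units. At index $N+t$, for any fixed $t\geq 0$, equation (2) reads
$$\frac{N\lambda}{1+\lambda}=\frac{\sigma_t^2}\lambda+O(1).$$
So $\sqrt N\lambda_{N+t}\to\sigma_t$, and $m_{N+t}/\sqrt N\to d_t$ for $t\geq 1$.

Moreover $\nu_{N+t}\sim\sigma_t\sqrt N$ and $\eta_{N+t}\to1/2$, and the normalized unexplained variance is $\sigma_t^2/(N+1)$. The sequence is regular, so Proposition 1 gives the claim for exact values. □

**Proof of Corollary 1.** By Theorem 2 and Proposition 1, it suffices to show that $\sigma_{t-1}+\sigma_{t+1}\ge2\sigma_t$.

In the first case, $\sigma_t^2=\sigma_\infty^2+\sum_{j\ge1}s_{t+j}$ is a sum of log-convex sequences. So $\sigma_t$ is log-convex, and hence convex.

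In the second case, let $a=s_t$, $b=s_{t+1}$ and $\Delta=a-b$. Convexity and summability give $0<\Delta\le s_1-s_2$ and $s_{t+1+j}\ge(b-j\Delta)_+$. The trapezoid rule overestimates the integral of a convex function, so
$$\sigma_t^2\ge\frac\Delta8+\frac b2+\frac{b^2}{2\Delta}=\frac{(a+b)^2}{8\Delta}.$$
This is equivalent to $4\sigma_{t-1}^2\sigma_{t+1}^2\ge(2\sigma_t^2-\Delta)^2$. Therefore
$$(\sigma_{t-1}+\sigma_{t+1})^2=2\sigma_t^2+\Delta+2\sigma_{t-1}\sigma_{t+1}\ge4\sigma_t^2.\qquad\square$$

### A.5 Proof of Theorem 3

Using $\lambda_tw_j=s_j(1-w_j)$, Lemma 1 can be rewritten as
$$m_t=s_t\,[\,1-(1-w_t)(1-Q)\,],\qquad Q=\frac{s_t\Gamma}{\sigma_t^2+s_t(1-w_t)+\sum_{j<t}s_j(1-w_j)(1-w_j^-)}.$$
As $n$ runs from $0$ to $\infty$, both $\lambda_{t-1}$ and $\lambda_t$ fall continuously from $\infty$ to $0$. Every weight thus rises strictly from $0$ to $1$. So $Q$ rises from $0$ to $(t-1)s_t/\sigma_t^2$, strictly if $t\ge2$.

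While $Q<1$, the product $(1-w_t)(1-Q)$ is positive and strictly decreasing. Once $Q>1$, it is negative. It tends to zero in all cases. This proves parts 1 and 2, with $n^*$ defined by $Q=1$.

For a fixed profile and fixed $t$, Step 2 of Section A.2 gives
$$ns_j\mathbb EP_{jj}\sim ns_j(1-w_j)\to\sigma_t^2.$$
So $n(R_t-\sigma_t^2)\to t\sigma_t^2$, and
$$n(M_t-s_t)\to(t-1)\sigma_{t-1}^2-t\sigma_t^2=(t-1)s_t-\sigma_t^2.\qquad\square$$

**Proof of Corollary 2.** If $a\le2$, then $\sigma_t^2/s_t\ge\sum_{j>t}(t/j)^2\ge t^2/(t+1)\ge t-1$. If $a>2$ and $\sigma_\infty=0$, then $\sigma_t^2/s_t\le t/(a-1)$. This is less than $t-1$ when $t>(a-1)/(a-2)$. □

### A.6 Proof of Theorem 4

Let $R(\cdot)$ and $e(\cdot)$ refer to the first $t$ covariates, and let $T=\sigma_\infty^2+\sum_{j>t}s_j\beta_j^2$. Given $T$, the omitted terms are i.i.d. $\mathcal N(0,T)$ and independent of the observed covariates and their parameters. A firm that is told $T$ has error $\mathbb ER(T)$, so $R_t^*\ge\mathbb ER(T)$.

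**Upper bound.** The variable $T/\sigma_t^2$ is a convex combination of $1$ and the $\beta_j^2$. Since $R$ is concave, $\mathbb ER(T)\ge\mathbb ER(\sigma_t^2G^2)$.

By (2), $\tau/\lambda=n-\sum_jw_j(\lambda)$. The right side is concave in $\lambda$, so it lies below its tangent at $\lambda_t$. Write $\tau=x\sigma_t^2$, $r=e(\tau)/e_t$ and $c=(1-\eta_t)/\eta_t>0$. The tangent inequality reads $x/r\le1+c(r-1)$. Solving this quadratic inequality gives
$$\frac{e(x\sigma_t^2)}{e_t}\ge\psi_z(x)\equiv\frac{\sqrt{z^2+x}-z}{\sqrt{z^2+1}-z},\qquad z=\frac{1-c}{2\sqrt c}.$$

For $z\ge0$, $\mathbb E\psi_z(G^2)\ge1/C^*$ by definition. For $z<0$, $\mathbb E\psi_z(G^2)\ge\mathbb E\psi_{|z|}(G^2)$, because $\mathbb E\sqrt{z^2+G^2}\le\sqrt{z^2+1}$. Hence $\mathbb Ee(\sigma_t^2G^2)\ge e_t/C^*$.

By Step 2 of Section A.2, $R(x\sigma_t^2)/R_t-e(x\sigma_t^2)/e_t\to0$ for each $x>0$. Both ratios are at most $\max\{1,x\}$. Dominated convergence gives $\liminf R_t^*/R_t\ge1/C^*$.

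**Sharpness.** Fix $z>0$. Take $t+1$ covariates of signal one, followed by covariates of total signal $1/t$. Let $n=t+\lceil2z\sqrt t\rceil$ and $t\to\infty$. With $t$ covariates observed, equation (2) reads
$$n-t+\frac{t\lambda}{1+\lambda}=\frac\tau\lambda.$$
So $\sqrt t\,\lambda\to\sqrt{z^2+\tau}-z$, locally uniformly in $\tau>0$. Both $\nu_t$ and $D_t$ are of order $\sqrt t$, and the normalized unexplained variance is of order $1/t$. The sequence is therefore regular. By Jensen's inequality given $\beta_{t+1}$ and dominated convergence,
$$\frac{\mathbb ER(T)}{R_t}\le\frac{\mathbb ER(G^2+1/t)}{R_t}\to\mathbb E\psi_z(G^2).$$

It remains to show that the firm can learn $T$. Let $\hat T$ be the least-squares residual sum of squares divided by $n-t$. Then $\hat T=TU$, where $U\sim\chi^2_{n-t}/(n-t)$ is independent of the parameters, $X$, $X'\mathbf y$ and the target individual.

Use the estimator $(X'X+\hat TI)^{-1}X'\mathbf y$. Given $(X,T,U)$, its error covariance is diagonal in the eigenbasis of $X'X$. The entry for eigenvalue $\ell$ is
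$$\frac{\hat T^2+T\ell}{(\ell+\hat T)^2}\le\max\{1,1/U\}\,\frac{\hat T}{\ell+\hat T}\le\max\{U,1/U\}\,\frac T{\ell+T}.$$
Hence
$$R_t^*\le\mathbb E\max\{U,1/U\}\cdot\mathbb ER(T)=(1+o(1))\,\mathbb ER(T).$$
It follows that $\liminf R_t/R_t^*\ge1/\mathbb E\psi_z(G^2)$. By continuity at $z=0$, the supremum of the right side over $z>0$ is $C^*$. □

**Proof of Remark 1.** Since $R$ is positive, increasing and concave, $R(T)\ge R_t\min\{1,T/\sigma_t^2\}$. The variable $T/\sigma_t^2$ has mean one and variance at most $2s_{t+1}/\sigma_t^2$. So
$$\mathbb E\min\{1,T/\sigma_t^2\}=1-\tfrac12\,\mathbb E|T/\sigma_t^2-1|\ge1-\sqrt{s_{t+1}/(2\sigma_t^2)}.\qquad\square$$
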